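# Limits of Feasible Reachable Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that must reach a goal safely can discard many actions before looking at any reward. Feasible reachable policy iteration (FRPI) aims to do this and to solve a Bellman equation on what remains. We determine how far this approach can go for finite deterministic systems with one initial state, a fixed discount factor, rewards in $[0,1]$, and state-feedback policies. Let $n$ and $m$ be the numbers of states and actions, and let $H$ be the effective horizon for accuracy $\varepsilon$. We construct systems with a deadline and $n=m^{o(H)}$ on which every deterministic Bellman equation that is pruned independently of the reward, and is $\varepsilon$-accurate for all rewards, needs $m^H/n^{13}$ transitions. This holds however the state is augmented. The depth-$H$ policy tree needs at most $2m^H$ transitions, so the bound is tight up to a polynomial factor. We then show that other methods can do better when $m$ is large. A determinant identity yields an $\varepsilon$-optimal policy in time $4^Hm^{0.8H}$, times a polynomial in the input size and $1/\varepsilon$. Up to factors $2^{O(H)}$, the best possible exponent of $m^H$ lies between the exponents of detecting and counting cliques. These theorems use no complexity assumption.

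## 1. Introduction

Many control tasks ask for three things at once: avoid unsafe states, arrive at a goal, and collect reward on the way. The first two requirements do not involve the reward. It is therefore natural to settle them first, by pruning, and to optimize afterwards.

For safety alone this works exactly. One removes the actions that leave the maximum feasible region and solves an ordinary Bellman equation (Yang et al., 2023). Qin et al. (2024) extend the plan to goal reaching. Their feasible reachable (FR) function identifies the states from which the goal can be reached safely, and their FR Bellman equation maximizes return while staying among those states.

However, a policy can keep the goal reachable forever without arriving. The FR Bellman equation can therefore overestimate the constrained optimum (Section 6). One might hope to repair it with a sharper certificate, or by adding a clock or other memory to the state. We ask how large such a repair must be, and whether some other method can do better. Our contributions, all for the setting of Section 3, are:

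- **A tight lower bound for pruning.** In the worst case, no reward-independent pruning, with any state augmentation, gives an accurate deterministic Bellman equation smaller than the full policy tree by more than a polynomial factor. If the added memory is determined by the history, this remains true without a deadline.
- **An algorithm that beats this bound for large action sets.** Whether a partial trajectory can still reach the goal in time can be read from a determinant. These determinants can be summed over the policy tree without visiting its leaves one by one.
- **Reductions to and from clique problems.** Faster clique counting improves the exponent of our algorithm. Conversely, a planner with exponent $c$ detects $k$-cliques in $N$-vertex graphs in time $N^{ck+O(1)}$.

## 2. Related Work

**Pruning and augmentation.** Feasible policy iteration (Yang et al., 2023) and FRPI restrict actions on the original state space. Other reach-avoid methods enlarge the state, for example with a cost budget (So et al., 2024). Bernet et al. (2002) show that maximally permissive strategies are special to safety objectives. We measure how much memory is needed when only an approximate value is required.

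**Hardness of planning.** Optimizing over stationary deterministic policies is NP-hard under discounted constraints (Feinberg, 2000) and under reachability constraints (Savas et al., 2024). The latter is the closest earlier work on our problem, and it also observes that discounting can reward indefinite postponement of the goal. NP-hardness does not determine the cost of a given accuracy at a fixed discount factor. Lower bounds exponential in the horizon are known for planning with a simulator (Kearns et al., 2002), but they use state spaces as large as the search tree. Our systems are fully known and far smaller than their trees.

**Techniques.** Unconditional lower bounds for dynamic programming include those of Jerrum & Snir (1982) for exact values and Jukna & Seiwert (2020) for approximation. Our counting step adapts the thin-set argument of Gashkov & Sergeev (2012). Letting one path block another comes from disjoint-path reductions (Fortune et al., 1980); see Kobayashi et al. (2022) for a related problem on short non-separating paths. Detours with graded lengths come from replacement-path reductions (Vassilevska Williams & Williams, 2018; Vassilevska Williams et al., 2022).

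The algorithm combines polynomial matrix inverses, used for distances under failures by van den Brand & Saranurak (2019), with the split-and-list method (Nešetřil & Poljak, 1985; Williams, 2005). The $k$-clique and exponential time hypotheses have recently been reported false (see arXiv:2612.27091, §1.3). We state our comparison with clique problems as reductions, which need neither hypothesis.

To our knowledge, neither a tight bound on the size of Bellman equations nor a worst-case exponent below that of tree search was known for this problem.

## 3. Preliminary

### 3.1. Problem formulation

We study problem (1) of Qin et al. (2024) on finite systems with a single initial state. A *system* has a set $\mathcal X$ of $n$ states, a set $\mathcal U$ of $m\ge2$ actions, dynamics $f$, an initial state $x_0$, and an integer deadline $C$. Some states are unsafe, and some safe states are goals. Both kinds are terminal. Rewards satisfy $r(x,u)\in[0,1]$. The discount factor $\gamma\in(0,1)$ is a fixed rational number.

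As in that paper, a policy is a state feedback $\pi:\mathcal X\to\mathcal U$. The optimum is

$$
J^*(r)=\max_\pi\sum_{t<T}\gamma^t r(x_t,u_t)\quad\text{s.t. } x_0,\dots,x_T\text{ are safe, } x_T\text{ is a goal, and } T<C. \tag{1}
$$

We assume that (1) is feasible and that $x_0$ is not a goal. A feasible policy is *$\varepsilon$-optimal* if its return is at least $J^*(r)-\varepsilon$.

A state-feedback trajectory that repeats a state cycles forever. The trajectories allowed in (1) are thus exactly the safe paths from $x_0$ to a goal with no repeated state and fewer than $C$ steps. We call them *FR paths*, and we call an initial segment of an FR path *extendable*. If $C\ge n$, the deadline has no effect and we say that there is *no deadline*.

For $0<\varepsilon<1$, the *effective horizon* $H=H(\varepsilon)$ is the least integer with

$$
\gamma^H/(1-\gamma)\le\varepsilon/2 .
$$

We write $I$ for the bit length of an instance, with $f$ and $r$ given as tables. All algorithms are deterministic.

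## 4. Lifted Bellman Equation

The following definition describes pruning combined with state augmentation.

**Definition 4.1 (Lift).**

1) A *lift* of a system is a finite directed graph with a start node $z_0$ and a map $\phi$ from nodes to states, where $\phi(z_0)=x_0$. Each edge $z\xrightarrow{u}z'$ carries an action and satisfies $\phi(z')=f(\phi(z),u)$. The *size* of the lift is its number of edges.

2) Its *Bellman equation* is
$$
V_r(z)=\max_{z\xrightarrow{u}z'}\{r(\phi(z),u)+\gamma V_r(z')\},
$$
with $V_r(z)=0$ if no edge leaves $z$.

3) The lift is *$\varepsilon$-accurate* if $|V_r(z_0)-J^*(r)|\le\varepsilon$ for every reward $r$.

4) The lift is *history-determined* if no node has two outgoing edges with the same action.

The FR Bellman equation (Qin et al., 2024, Theorem 5.8) is the lift whose nodes are the states of the maximum FR region. Clocks, visited sets, and finite-memory action masks give other history-determined lifts. A general lift may also guess information about the future.

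A lift may depend arbitrarily on the system, $\gamma$, and $\varepsilon$, and we do not charge for constructing it. Like the optimal FR function, it may not depend on the reward.

**Proposition 4.2 (Policy Tree).** *Every system has a history-determined $\varepsilon$-accurate lift of size at most $2m^H$.*

*Proof.* Take the tree of extendable paths with at most $H$ steps. It has at most $m+\dots+m^H\le2m^H$ edges. Cutting an FR path at time $H$ lowers its return by an amount between $0$ and $\varepsilon/2$. ∎

## 5. Method and Theoretical Analysis

We first build systems in which a short initial path selects $k$ labels and the remaining path checks them. We use these systems to bound the size of lifts. We then present the algorithm and locate the optimal exponent.

### 5.1. Selector and Verifier

Fix $m\ge2$ and $k\ge2$. Put

$$
K=m^{k^2},\quad D=1+k(k^2+2k-1),\quad \varepsilon_k=\gamma^D/4,\quad H_k=H(\varepsilon_k),\quad \Lambda=H_k+2+\lceil\log_2K\rceil .
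$$

There is one *stage* for each ordered pair $(i,j)$ of distinct elements of $[k]$. The stages are arranged in a fixed order. Stage $(i,j)$ comes with a set $E_{ij}\subseteq[K]^2$, to be chosen later.

**Selector.** The state $x_0$ has one transition to the goal $g$, which makes (1) feasible, and one to a hub $w_1$. For $i\in[k]$, the hub $w_i$ is the root of a complete $m$-ary tree of depth $k^2$, whose leaves are labeled by $[K]$.

From leaf $p$, a *corridor* passes through $2(k-1)$ new states and then enters the next hub $w_{i+1}$. These states are the *markers* of $(i,p)$, one for each stage that involves $i$. The corridor visits them in **decreasing** stage order.

Every $v\in[K]^k$ determines a path $P_v$ of exactly $D$ steps from $x_0$ to $w_{k+1}$. We call the transitions on these paths *selector transitions*. Every walk from $x_0$ to $w_{k+1}$ made of selector transitions is some $P_v$.

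**Verifier.** A *link of weight $\ell$* is a path of $\Lambda\ell$ transitions through new states. In stage $(i,j)$, let $a_p$ be the marker of $(i,p)$ and $b_q$ the marker of $(j,q)$. Add states $\alpha_p,\beta_q$ and two *rails* of weight-one links,

$$
\alpha_1\to a_1\to\alpha_2\to\cdots\to\alpha_K\to a_K,\qquad
b_1\to\beta_1\to b_2\to\cdots\to b_K\to\beta_K .
$$

For each $(p,q)\in E_{ij}$, add a *bridge* $\alpha_p\to\beta_q$, which is a link of weight $3K+3(q-p)$.

The entry of a stage is $\alpha_1$ and its exit is $\beta_K$. Each exit is identified with the next entry, and the last exit is $g$. One transition leads from $w_{k+1}$ to the first entry.

The at most $K+1$ links leaving a state $\alpha_p$ share their initial transitions, forming a binary tree of depth less than $\Lambda$. Thus no state needs more than $m$ actions. Unused actions lead to a single unsafe state, and all other states are safe.

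The system has $K\le n=O(k^2K^3\Lambda)$ states, and $H_k-D$ is a positive constant depending only on $\gamma$. Hence, for large $k$ and every $m\ge2$,

$$
K\le n\le K^4,\qquad k^3\le H_k\le k^3+2k^2. \tag{2}
$$

**Lemma 5.1 (Continuations).**

1) *Without a deadline, $P_v$ is extendable if and only if every $E_{ij}$ contains a pair $(p,q)$ with $p\le v_i$ and $q\ge v_j$.*

2) *Let $\Gamma$ be a $k$-partite graph whose parts are copies of $[K]$. Let $E_{ij}$ consist of its edges between parts $i$ and $j$, and set*
$$
C=D+2+\Lambda k(k-1)(5K-2).
$$
*Then $P_v$ is extendable if and only if $v$ is a clique of $\Gamma$.*

*Proof.* See Appendix A.1.

**Lemma 5.2 (Accuracy Determines the Prefixes).** *For any choice of bridges and deadline, an $\varepsilon_k$-accurate lift has a walk from $z_0$ that projects to $P_v$ if and only if $P_v$ is extendable.*

*Proof.* See Appendix A.2.

### 5.2. Lower Bound for Pruning

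**Theorem 5.3 (Size of Accurate Lifts).** *Fix $\gamma$ and $m\ge2$. For every sufficiently small $\varepsilon$, each statement below holds for some system with $m$ actions and $n\le m^{4H^{2/3}}$ states.*

1) *Every $\varepsilon$-accurate lift has size at least $m^H/n^{13}$.*

2) *There is no deadline, and every history-determined $\varepsilon$-accurate lift has size at least $m^H/n^{13}$.*

3) *There is no deadline, and every $\varepsilon$-accurate lift has size at least $m^{H/2}/n^{13}$.*

*Proof.* See Appendix A.3.

In parts 1 and 2 the bound is $m^{(1-o(1))H}$, which matches Proposition 4.2. Discounting makes the rewards after time $H$ negligible, but the later trajectory must still exist. Its existence can depend on nearly all the earlier choices.

### 5.3. Determinant Search

Let $G$ be the transition graph on the safe states, with all goals merged into one terminal vertex $g$. Let $W$ be its $0/1$ adjacency matrix, and let

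$$
M=(\mathrm{Id}-yW)^{-1}=\sum_{j\ge0}y^jW^j ,
$$

a matrix of formal power series in $y$. For a walk $P=(x_0,\dots,x_h)$ in $G$, define

$$
\Delta(P)=\det M\big[(x_0,\dots,x_{h-1},x_h),\ (x_0,\dots,x_{h-1},g)\big],
$$

where the two lists specify the rows and the columns.

**Lemma 5.4 (Extendability Test).** *Let $1\le h<C$, and let $\mathcal P$ be a finite multiset of $h$-step walks from $x_0$ in $G$. Then $\mathcal P$ contains an extendable walk if and only if*

$$
\sum_{P\in\mathcal P}\Delta(P)\not\equiv0\pmod{y^{C-h}}. \tag{3}
$$

*Proof.* See Appendix A.4.

Each entry of this determinant involves only two states. If walks are cut into $k$ pieces, each entry depends on at most two pieces. This turns the sum in (3) into a collection of clique counts.

**Algorithm 1: Determinant Search**

1. Replace $C$ by $\min(C,n)$ and compute $M$ modulo $y^C$.
2. For each $1\le h\le\min(H,C-1)$, cut the first $h$ steps into $k$ nearly equal intervals.
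3. For each choice of states at the cut times and of a rounded return for each interval, list the matching action sequences in each interval. Test (3) on all their concatenations.
4. Among the choices that pass, take one with the largest total rounded return. Halve its lists repeatedly, keeping a half that passes, until one walk remains.
5. Append a shortest path to $g$ that avoids the earlier states. Return a policy that follows the resulting path.

**Theorem 5.5 (Planning by Counting).** *Fix $k\ge3$ and $c\ge2/k$. Suppose that the $k$-cliques of an $N$-vertex graph can be counted in time $O(N^{ck})$. Then Algorithm 1 finds an $\varepsilon$-optimal policy for (1) in time*

$$
(k-1)^{2H}\,m^{cH}\,\varepsilon^{-k}\,I^{O(1)} .
$$

*In particular, time $4^Hm^{0.8H}\varepsilon^{-3}I^{O(1)}$ suffices unconditionally.*

*Proof.* See Appendix A.5.

The constant $0.8$ can be replaced by any number above $\omega/3$, where $\omega$ is the matrix multiplication exponent. The announced bound $\omega\le9/4$ (OpenAI, 2026) gives any number above $3/4$.

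### 5.4. The Optimal Exponent

Let $\kappa_{\rm plan}$ be the infimum of all $c\ge0$ for which one algorithm finds $\varepsilon$-optimal policies in time $2^{O(H)}m^{cH}I^{O(1)}$, with constants independent of $m$. Let $\kappa_{\rm detect}$ be the infimum of all $c$ such that, for some $k\ge3$, $k$-cliques can be detected in time $O(N^{ck})$. Define $\kappa_{\rm count}$ in the same way for counting.

**Theorem 5.6 (Planning Exponent).** *For every fixed rational $\gamma\in(0,1)$,*

$$
\kappa_{\rm detect}\le\kappa_{\rm plan}\le\kappa_{\rm count}\le\omega/3 .
$$

*The first inequality remains true if $2^{O(H)}$ is replaced by an arbitrary function of $H$.*

*Proof.* See Appendix A.6.

Thus a planner can improve on the exponents available through Algorithm 1 only if detecting cliques has a smaller exponent than counting them.

## 6. Examples

**Does the original equation need repair?** Take one state $x_0$ and a goal. The action *stay* earns 1, and the action *go* enters the goal and earns 0. Then $J^*=0$. Staying keeps the goal reachable, so the FR Bellman equation gives $1/(1-\gamma)$.

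On this system FRPI alternates forever. From *go*, its update inside the FR region selects *stay*. This removes $x_0$ from the region, and its update outside the region selects *go* again. Monotone region expansion therefore needs the assumption, made in Appendix B.5 of Qin et al. (2024), that improvement never delays arrival.

**How large is a repair?** For $\gamma=0.99$, the value used in their experiments, $2^H$ grows like $\varepsilon^{-68.9\ldots}$. For small $\varepsilon$, Theorem 5.3 gives systems with two actions and $\varepsilon^{-o(1)}$ states whose accurate lifts all have more than $\varepsilon^{-68}$ edges.

**When does the determinant help?** At the same discount factor, $\varepsilon^{-3}\le1.031^H$. Algorithm 1 then takes time $(4.13\,m^{0.8})^HI^{O(1)}$. For fixed $m\ge1300$, on the systems of Theorem 5.3(1) with rewards of bit length polynomial in $n$, this is exponentially less than the size of any accurate lift.

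## 7. Conclusion

For finite deterministic goal reaching with state feedback, reward-independent pruning cannot shrink the policy tree by more than a polynomial factor in the worst case. Algebraic cancellation achieves a smaller exponent when the action set is large. Further progress on that exponent is tied to clique detection and counting.

These results have limits. The lower bound does not cover reward-dependent search or backups that average over random memory updates. It concerns state feedback, since policies that may read a clock can be optimized in $O(nmC)$ arithmetic operations. The upper bounds assume one initial state, and we do not claim that Algorithm 1 is practical. Two gaps remain: whether $\kappa_{\rm plan}=\kappa_{\rm detect}$, and where the exponent of general lifts without a deadline lies between $1/2$ and $1$.

## A. Proof

### A.1. Continuations

Consider a path to $g$ that begins with $P_v$ and repeats no state. We claim that it takes no selector transition after $P_v$.

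Otherwise, the first such transition leaves a marker of some stage $S$. The path has already visited the entry of $S$ and every hub. Corridors run in decreasing stage order, so this transition enters a hub or a marker of an earlier stage. From an earlier stage, every path to $g$ passes through a hub or the entry of $S$. Either case repeats a state, which proves the claim.

The path therefore crosses the stages in order and uses exactly one bridge in each. In stage $(i,j)$, the route through bridge $(p,q)$ visits the markers $a_1,\dots,a_{p-1}$ and $b_{q+1},\dots,b_K$. It avoids $P_v$ exactly when $p\le v_i$ and $q\ge v_j$. Conversely, any such routes concatenate with $P_v$ into a path without repeated states. This proves part 1.

The weight of this route is

$$
2(p-1)+3K+3(q-p)+2(K-q)=5K-2+q-p .
$$

Let $(p_{ij},q_{ij})$ be the bridges used. Since $\sum_{i\ne j}(v_i-v_j)=0$, the whole path has length

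$$
D+1+\Lambda k(k-1)(5K-2)+\Lambda\sum_{i\ne j}\big[(v_i-p_{ij})+(q_{ij}-v_j)\big].
$$

Each difference in the last sum is nonnegative. The length is below $C$ exactly when all of them vanish. This is possible exactly when $(v_i,v_j)\in E_{ij}$ for all $i\ne j$. ∎

### A.2. Accuracy Determines the Prefixes

Let $r_v$ equal 1 on the transitions of $P_v$ and 0 elsewhere. Put $R=\sum_{t<D}\gamma^t$. A walk that begins with $P_v$ has return at least $R$.

Now take any other finite or infinite walk from $x_0$. After a non-selector transition, it must complete a link before taking another selector transition. Hence any selector transition taken at a time $t<\Lambda$ starts at depth $t$ of the selector. So the walk earns nothing at times $D\le t<\Lambda$. It also earns nothing at the first time $t<D$ at which it fails to follow $P_v$. Its return is at most

$$
R-\gamma^D+\frac{\gamma^\Lambda}{1-\gamma}\le R-3\varepsilon_k .
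$$

Rewards are nonnegative, so $V_{r_v}(z_0)$ is the largest return of a walk from $z_0$ in the lift. If $P_v$ is extendable, then $J^*(r_v)\ge R$ and $V_{r_v}(z_0)\ge R-\varepsilon_k$. The lift must then have a walk above $P_v$. If $P_v$ is not extendable, then $J^*(r_v)\le R-3\varepsilon_k$ and $V_{r_v}(z_0)<R$. The lift then has no such walk. ∎

### A.3. Size of Accurate Lifts

Let $k$ be the largest even integer with $\varepsilon_k\ge\varepsilon$. Then $k$ is large when $\varepsilon$ is small, and every $\varepsilon$-accurate lift is $\varepsilon_k$-accurate. By (2),

$$
k^3\le H_k\le H\le H_{k+2}\le k^3+9k^2 .
$$

Thus $m^H\le K^{k+9}$ and $K\le n\le m^{4H^{2/3}}$. It suffices to prove size at least $K^{k-4}$ in parts 1 and 2, and at least $K^{k/2}$ in part 3.

**Part 1.** Put $s=\lceil3\log_2K\rceil$. Choose a $k$-partite graph with parts of size $K$ by including each edge independently with probability $1/2$. Call it *bad* if some two parts contain a complete bipartite subgraph with $s$ vertices on each side. Since $K\ge2^{k^2}$,

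$$
\Pr(\text{bad})\le k^2K^{2s}2^{-s^2}\le k^2K^{-s}\le2^{-k^2}.
$$

The expected number of $k$-cliques, counted as zero for bad graphs, is at least

$$
K^k\big(2^{-\binom k2}-2^{-k^2}\big)\ge K^k2^{-k^2}\ge K^{k-1}.
$$

Fix a graph $\Gamma$ that is not bad and has at least $K^{k-1}$ cliques. Use the system of Lemma 5.1(2).

Take an accurate lift. For each clique $v$, Lemma 5.2 gives a walk $z_0(v),\dots,z_D(v)$ from $z_0$ above $P_v$. Fix one such walk for each clique. For a node $z$ on these walks, cut at $\phi(z)$ every $P_v$ whose chosen walk visits $z$. Let $\mathrm{Pre}(z)$ and $\mathrm{Suf}(z)$ be the sets of initial and final segments obtained.

Joining any member of $\mathrm{Pre}(z)$ to any member of $\mathrm{Suf}(z)$ gives a path $P_{v'}$ that also has a walk above it in the lift. By Lemmas 5.1 and 5.2, $v'$ is a clique.

Put $Q=Ks^k$. We claim that

$$
\min\{|\mathrm{Pre}(z)|,\ |\mathrm{Suf}(z)|\}\le Q. \tag{4}
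$$

This is clear if $\phi(z)=x_0$. Otherwise, let $\phi(z)$ lie between $w_i$ and $w_{i+1}$, endpoints included. An initial segment determines $v_1,\dots,v_{i-1}$, and at most $K$ initial segments share these values. If $|\mathrm{Pre}(z)|>Q$, some coordinate $j<i$ therefore takes more than $s$ values on $\mathrm{Pre}(z)$. Likewise, if $|\mathrm{Suf}(z)|>Q$, some coordinate $j'>i$ takes more than $s$ values on $\mathrm{Suf}(z)$. If both held, all these pairs of values would be adjacent and $\Gamma$ would be bad. This proves (4).

For a clique $v$, let $t$ be the largest time in $\{0,\dots,D-1\}$ with $|\mathrm{Pre}(z_t(v))|\le Q$. It exists because $|\mathrm{Pre}(z_0)|=1$. Then $|\mathrm{Suf}(z_{t+1}(v))|\le Q$. For $t+1<D$ this follows from (4), and for $t+1=D$ the set has one element.

Charge $v$ to the edge that its walk takes at time $t$. The clique is determined by that edge, one member of $\mathrm{Pre}$ at its tail, and one member of $\mathrm{Suf}$ at its head. So no edge is charged more than $Q^2$ times. For large $k$ we have $s^{2k}\le K$, and the size is at least

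$$
K^{k-1}/Q^2\ge K^{k-4}.
$$

**Part 2.** Let $d=\lfloor K/k\rfloor$. Choose permutations $\sigma_1,\dots,\sigma_{k-1}$ of $[K]$ such that the sets $\sigma_i^{-1}(\{K-d+1,\dots,K\})$ are pairwise disjoint.

In stage $(i,k)$, place the marker of $(k,q)$ at position $\sigma_i(q)$ of the second rail, and use only the bridges $(p,p)$. In all other stages use every bridge. Impose no deadline. The proofs of Lemma 5.1(1) and Lemma 5.2 are unchanged, with rail positions in place of labels. Hence $P_v$ is extendable exactly when

$$
\sigma_i(v_k)\le v_i\quad\text{for all }i<k.
$$

For $(v_1,\dots,v_{k-1})\in\{K-d,\dots,K\}^{k-1}$, the forbidden values of $v_k$ form the disjoint union

$$
\bigcup_{i<k}\sigma_i^{-1}(\{v_i+1,\dots,K\}).
$$

This is a proper subset of $[K]$, and it determines the tuple.

In a history-determined accurate lift, each such tuple leads to exactly one node above $w_k$. By Lemma 5.2, that node determines the allowed values of $v_k$. So these nodes are distinct, and each has an outgoing edge. The size is at least $(d+1)^{k-1}\ge(K/k)^{k-1}\ge K^{k-2}$.

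**Part 3.** Use the original rails and no deadline. Let $E_{ij}=\{(p,p):p\in[K]\}$ when $|i-j|=k/2$, and let $E_{ij}=[K]^2$ otherwise. By Lemma 5.1(1), $P_v$ is extendable exactly when the two halves of $v$ are equal.

Choose a walk in the lift above each of these $K^{k/2}$ paths. Two of them cannot share their node above $w_{k/2+1}$, since joining them there would contradict Lemma 5.2. Each of these nodes has an outgoing edge, so the size is at least $K^{k/2}$. ∎

### A.4. Extendability Test

If $P$ repeats a state, two rows coincide and $\Delta(P)=0$. Otherwise, put $S=\{x_0,\dots,x_{h-1}\}$. Its complement $\bar S$ contains $x_h$, and it contains $g$ because $g$ is terminal.

We have $M[S,S]\equiv\mathrm{Id}\pmod y$. So this matrix is invertible over $\mathbb Z[[y]]$, and its determinant has constant term 1. The Schur determinant formula and block inversion give

$$
\begin{aligned}
\Delta(P)&=\det M[S,S]\cdot\big(M[x_h,g]-M[x_h,S]\,M[S,S]^{-1}M[S,g]\big)\\
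&=\det M[S,S]\cdot\big((\mathrm{Id}-yW[\bar S,\bar S])^{-1}\big)[x_h,g].
\end{aligned}
$$

The last factor counts, by length, the walks from $x_h$ to $g$ that avoid $S$. If there is none, then $\Delta(P)=0$. Otherwise, the lowest term of $\Delta(P)$ is a positive integer times $y^{d(P)}$, where $d(P)$ is the length of a shortest such walk. In that case $P$ is extendable exactly when $d(P)<C-h$.

If $\mathcal P$ has no extendable walk, every summand in (3) vanishes modulo $y^{C-h}$. If it has one, consider the least $d(P)$ that occurs. Every summand has a nonnegative coefficient in that degree, and at least one has a positive coefficient. So the sum does not vanish. ∎

### A.5. Planning by Counting

**Accuracy.** For each $h$, fix cut times $0=t_0\le\dots\le t_k=h$ with gaps at most $\lceil H/k\rceil$. Round the contribution $\sum_{t_{i-1}\le t<t_i}\gamma^tr(x_t,u_t)$ of each interval down to a multiple of $\varepsilon/(2k)$. Rounding loses at most $\varepsilon/2$ in total.

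Let an optimal FR path have $T$ steps. Its first $\min(H,T)$ steps are extendable and have return at least $J^*-\varepsilon/2$. Their rounded return is thus at least $J^*-\varepsilon$. By Lemma 5.4, the algorithm selects an extendable walk whose rounded return is at least as large. Completing this walk cannot lower its return.

**Number of tests.** There are at most $n$ values of $h$, at most $n^k$ choices of cut states, and $O(\varepsilon^{-k})$ choices of rounded returns. Each choice gives lists $L_1,\dots,L_k$ of at most $N=m^{\lceil H/k\rceil}$ action sequences that follow edges of $G$. Every tuple $(p_1,\dots,p_k)\in L_1\times\dots\times L_k$ concatenates to a walk. Halving the lists requires $O(k\log N)$ further tests.

**Separating the determinant.** Let $A$ be the matrix defining $\Delta$, with rows and columns indexed by $0,\dots,h$. Assign index $t$ to piece $i$ if $t_{i-1}\le t<t_i$, and assign index $h$ to piece $k$. An entry in block $(i,j)$ of $A$ depends only on $p_i$ and $p_j$.

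Write $A=\sum_eA^e$, where $e$ runs over the two-element subsets of $[k]$. The matrix $A^{\{i,j\}}$ receives the blocks $(i,j)$ and $(j,i)$. Each diagonal block $(i,i)$ goes to one fixed pair containing $i$. All other entries are zero. Multilinearity in the rows, followed by Laplace expansion along groups of rows, gives

$$
\det A=\sum_{\rho,\tau}\pm\prod_e\det A^e\big[\rho^{-1}(e),\ \tau^{-1}(e)\big]. \tag{5}
$$

Here $\rho$ and $\tau$ map indices to pairs and satisfy $|\rho^{-1}(e)|=|\tau^{-1}(e)|$ for every $e$. The sign depends only on $\rho$ and $\tau$, and empty determinants equal 1.

A term vanishes unless both maps send every index to a pair containing its own piece. So at most $(k-1)^{2(h+1)}$ terms matter. Summing one term of (5) over the lists gives an expression of the form

$$
\sum_{p_1,\dots,p_k}\ \prod_{i<j}\lambda_{ij}(p_i,p_j),\qquad \lambda_{ij}(p_i,p_j)\in\mathbb Z[y]/(y^{C-h}). \tag{6}
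$$

**Reduction to clique counts.** Since $h<C\le n$, the relevant coefficients of $M$ are at most $n^n$. Each $\lambda_{ij}(p_i,p_j)$ is a truncated determinant of order at most $n$ with such polynomial entries. It is computable in polynomial time, and its coefficients have at most $b=n^{O(1)}$ bits.

Expand these coefficients in signed binary. Each function $\lambda_{ij}$ becomes a sum of at most $2nb$ functions with values in $\{0,1\}$, each multiplied by a constant of the form $\pm2^ay^d$. Multiplying out writes (6) as a linear combination of at most $(2nb)^{\binom k2}$ counts of $k$-cliques. Each count is taken in a $k$-partite graph with at most $kN$ vertices.

Building the graphs takes $N^2I^{O(1)}$ time, and $ck\ge2$. So one test takes $(k-1)^{2H}N^{ck}I^{O(1)}$ time. The bound follows from $N^{ck}\le m^{cH}m^{ck}$.

Finally, triangles can be counted from the trace of the cube of the adjacency matrix. Since $\omega<2.376$ (Coppersmith & Winograd, 1990), we may take $k=3$ and $c=0.8$. ∎

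### A.6. Planning Exponent

Counting cliques requires time $\Omega(N^2)$ in the worst case, so the condition $c\ge2/k$ in Theorem 5.5 is automatic. Also $1/\varepsilon\le\gamma^{-H}$, so $(k-1)^{2H}\varepsilon^{-k}=2^{O(H)}$. This gives $\kappa_{\rm plan}\le\kappa_{\rm count}$. Triangle counting gives $\kappa_{\rm count}\le\omega/3$.

For the first inequality, suppose that a planner runs in time $\psi(H)m^{cH}I^a$ for some function $\psi$ and constant $a\ge1$. Fix a large $k$. Given a graph with $N\ge2$ vertices, put $m=\lceil N^{1/k^2}\rceil$, so that $N\le K\le2^{k^2}N$.

Form $\Gamma$ from $k$ copies of the vertex set, each padded to size $K$ with isolated vertices. Join vertices in different copies when they are adjacent in the given graph. Then $\Gamma$ has a $k$-clique exactly when the given graph does. Build the system of Lemma 5.1(2), with reward 1 on the transition from $w_{k+1}$ to the first entry and 0 elsewhere.

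If there is a clique, then $J^*\ge\gamma^D=4\varepsilon_k$. If there is none, no FR path begins with any $P_v$. An FR path can then reach $w_{k+1}$ only after completing a link, so $J^*\le\gamma^\Lambda\le\varepsilon_k$. The return of an $\varepsilon_k$-optimal policy distinguishes the two cases.

The horizon $H_k$ does not depend on $N$. By (2), $m^{H_k}\le K^{k+2}$, and the instance can be built in time $K^{O(1)}$ with an exponent independent of $k$. So $k$-cliques can be detected in time $O(N^{c(k+2)+O(a)})$, where the constant in the exponent is independent of $k$. Letting $k$ grow gives $\kappa_{\rm detect}\le c$. ∎
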